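# Coordination Without a Witness: What Finite-Dimensional Entanglement Is Worth in Inductive Coordinated Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imagine scientists who run separate experiments, may not communicate, and may each switch their verdict on a hypothesis only a bounded number of times. They must converge on the same verdict, and never on a false positive. Namachivayam 2026 calls this 'inductive coordinated attack' and shows that it is solvable just in case there is a shared witness in the sense of Lewis. Is a witness still needed if the labs hold entangled particles? We show that it is not, and we determine exactly how much entanglement can save. We assume countable information bases and finite-dimensional entanglement, and we require both guarantees to hold with probability 1. If agents with switching tolerances $n_i$ can succeed at a world using entanglement of local dimension $d$, then classical agents can succeed there with tolerances $2d\lfloor n_i/2\rfloor+(n_i \bmod 2)$. For two agents, any tolerances and any $d\ge 3$, there is a finite frame on which neither number can be lowered. For $d\le 2$, or for three or more agents, entanglement saves nothing. The lower bound comes from a quantitative strengthening of the Kochen–Specker theorem. Finally, on finite frames, arbitrary no-signalling correlations permit success exactly where the hypothesis can become common inductive knowledge in Namachivayam's fixed-point sense.

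## 1 Introduction

In *Topological Semantics for Common Inductive Knowledge*, Namachivayam studies agents who receive private evidence and at each stage either attest a hypothesis $P$ or defer. Having once attested, agent $i$ may switch at most $n_i$ more times. Three things are asked of the agents:

1. **Validity:** nobody ends up attesting $P$ where it is false.
2. **Agreement:** if anybody ends up attesting $P$, everybody does.
3. **Nontriviality:** in some world, everybody ends up attesting $P$.

That paper compares two notions of common inductive knowledge. The Lewisian notion $\mathbf L(P)$ demands a single witness which every agent can decide in the limit within her tolerance. The fixed-point notion $\mathbf C(P)$ lets each agent have her own reasons. Namachivayam argues that Lewis demands too much. Yet the same paper proves that the agents can coordinate at a world exactly when it lies in $\mathbf L(P)$. As far as coordination goes, Lewis appears to have the last word.

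However, the agents are kept from communicating in order to keep them *blind*, and blindness does not rule out shared entanglement. We therefore ask whether entangled agents need a witness, and if not, how many switches their entanglement can replace. Put

$$T_d(n)=2d\lfloor n/2\rfloor+(n\bmod 2).$$

With countable information bases, and with validity and agreement required to hold with probability 1, we prove the following.

1. Wherever agents with tolerances $n_i$ and entanglement of finite local dimension $d$ succeed with positive probability, classical agents with tolerances $T_d(n_i)$ succeed (Theorem 4.0).
2. For two agents and every $d\ge3$ this is optimal, for both agents at once, on a finite frame. If some $n_i\ge2$, that frame has $\mathbf L(P)=\varnothing$, although the entangled agents succeed with positive probability throughout $P$ and with certainty at some worlds (Theorem 6.0).
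3. If there are at least three agents, or if $d\le2$, entangled agents succeed only on $\mathbf L(P)$ (Theorems 4.1 and 4.2).
4. On finite frames, agents constrained only by blindness and their tolerances can succeed exactly on $\mathbf C(P)$ (Theorem 7.0).

For instance, two agents of tolerance 2 who share $q\ge2$ entangled pairs of qubits can do work which classically takes tolerance $2^{q+1}$, and no more than that.

The closest earlier work concerns one-shot games. Turning the Kochen–Specker theorem into an agreement task goes back to Heywood & Redhead 1983; see also Cleve et al. 2004. Ji 2013 and Atserias, Kolaitis & Severini 2019 determine which kinds of Boolean constraints can be satisfiable by operators without being classically satisfiable. In particular, Horn constraints cannot, which parallels the absence of any advantage here at tolerances 0 and 1. Those results say *whether* there is a gap. We determine exactly how far the constraints must be relaxed to close it in each dimension, for agents who measure sequentially and forever.

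Entanglement is also known to improve expected payoffs in coordination problems (Brandenburger & La Mura 2016, Ding & Jiang 2024, Ferreira da Silva & Wehner 2026), and simulating it exactly can take exponentially much communication (Brassard, Cleve & Tapp 1999). We know of no earlier work that prices it in mind changes.

## 2 Pre-Theory

A witness settles in advance, for each world, whether the agents will end up attesting. In this respect it resembles a hidden variable, and the following story shows that it can fail in the same way.

Alice watches a subspace of $\mathbb R^3$ change over time. It starts at $0$. It is always a sum of lines from one orthogonal triple, and each of these lines enters or leaves it at most 3 times. Bob is shown only the final subspace. The hypothesis $P$ says that the final subspace is not $0$. Alice has tolerance 2, so she may never produce the pattern Yes, ?, Yes, ?.

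Suppose first that the agents are classical. By agreement, their final verdict is a function $f$ of the final subspace, with 1 standing for Yes. By validity, $f(0)=0$. Suppose they want $f(\mathbb R^3)=1$.

- If $u,v$ are orthogonal lines, Alice might see $0,u,0,v,0$. So $f(u)$ and $f(v)$ are not both 1.
- If $X,Y$ are orthogonal subspaces, Alice might see $0,X+Y,X,X+Y,Y$. So if $f(X+Y)=1$, then $f(X)=1$ or $f(Y)=1$.

Hence $f$ selects exactly one line from every orthogonal triple. Kochen & Specker 1967 showed that no function does this.

Now give the agents a maximally entangled pair of three-level systems. Whenever an agent is shown a subspace, she measures whether her system lies in it and reports the result. Alice's measurements commute, so her reports behave as if she were tracking one random line of the triple. She therefore stays within her tolerance. Her last report always matches Bob's, and both are certainly Yes if the final subspace is $\mathbb R^3$.

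This shows only that classical Alice needs *some* extra tolerance. Once she has it, both displayed constraints on $f$ disappear. Finding out how much she needs will take a theorem about arbitrary functions $f$, which we prove in section 5.

## 3 Protocols & Entanglement

We first recall the setting of Namachivayam 2026. A *frame* is a tuple $(\Omega,(\mathcal E_i,n_i)_{i\in N})$. The *information basis* $\mathcal E_i$ is a basis of non-empty sets for a topology $\mathcal T_i$ on $\Omega$, and $\mathcal E_i(w)$ consists of its members containing $w$. The *tolerance* $n_i$ is a natural number. **Throughout, $N$ is finite, $|N|\ge2$, and each $\mathcal E_i$ is countable.**

A set is *$k$-open* if it is a nested difference $O_1\setminus(O_2\setminus(\cdots O_k))$ of $k$ descending open sets. A *classical strategy of tolerance $n$* is a map $s:\mathcal E_i\to\{\text{Yes},?\}$ which does not alternate, starting with Yes, along any chain $E_0\supseteq\dots\supseteq E_{n+1}$. Such a map is constant on all sufficiently small members of $\mathcal E_i(w)$, and this constant is its limit at $w$. We use three facts from that paper.

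- **(F1)** A set is $(n+1)$-open iff it is the set where some classical strategy of tolerance $n$ converges to Yes (Theorem 3.0 there).
- **(F2)** Call $W\subseteq P$ a *witness for $P$ at tolerances $(n_i)$* if it is $(n_i+1)$-open in each $\mathcal T_i$. The non-empty witnesses are exactly the success sets of classical solutions to coordinated attack, and their union is $\mathbf L(P)$ (Theorems 7.0 and 7.1 there).
- **(F3)** $\mathbf C(P)$ is the largest subset of $P$ which, for each $i$, is a union of $(n_i+1)$-open sets of $\mathcal T_i$. It depends on the tolerances only through which of them are 0 (Lemmas 4.2 and 4.3 and Theorem 4.5 there).

Since measurements disturb a system, we must keep track of the order in which evidence arrives. Say that:

- A *history* for $i$ is a finite descending sequence $h$ in $\mathcal E_i$, with repetitions allowed. Write $[h]$ for its last term, or for $\Omega$ if $h$ is empty.
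- A *stream* for $i$ at $w$ is an infinite descending sequence $e$ in $\mathcal E_i(w)$ which is eventually inside each member of $\mathcal E_i(w)$. Write $e^t$ for its first $t$ terms.
- For $x\in\{\text{Yes},?\}^t$, the number $\operatorname{fl}(x)$ of *flips* is the number of changes in the sequence $?,x_1,\dots,x_t$.

By countability, any history $h$ with $w\in[h]$ extends to a stream at $w$. Note that $x$ ends in Yes iff $\operatorname{fl}(x)$ is odd, and that $x$ respects tolerance $n$ iff $\operatorname{fl}(x)\le n+1$.

An *entangled protocol of dimension $d$* consists of complex Hilbert spaces $H_i$ of dimension at most $d$, a unit vector $\psi\in\bigotimes_i H_i$, and positive semidefinite operators $M_i(x|h)$ on $H_i$. Here $h$ is a history for $i$ and $x$ is an output sequence of the same length. We require

$$M_i(\varnothing|\varnothing)=I,\qquad M_i(x\,\text{Yes}\,|\,hE)+M_i(x\,?\,|\,hE)=M_i(x|h).$$

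On histories $(h_i)$, the agents output $(x_i)$ with probability $\langle\psi,\bigotimes_i M_i(x_i|h_i)\psi\rangle$. We require that outputs with $\operatorname{fl}(x_i)>n_i+1$ have probability 0.

Every sequence of local quantum operations has this form, whatever private memory or randomness it uses. In particular, classical protocols are protocols of dimension 1.

A choice of streams determines a joint law for the infinite output sequences, each of which converges almost surely. The protocol *solves coordinated attack for $P$* if:

1. At every $w\notin P$, on all streams, each agent converges to Yes with probability 0.
2. At every $w$, on all streams, the agents' limits coincide with probability 1.
3. The *success set*, consisting of the worlds where they converge to Yes with positive probability, is non-empty.

By 2, the probability in 3 does not depend on the streams. Let $\mathbf Q_d(P)$ be the union of the success sets of all solutions of dimension $d$. Mixed states would add nothing, since each pure component inherits every probability-0 requirement.

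Fix a solution. We regard an operator on $H_i$ as acting on the whole tensor product. Replace each $H_i$ by the support of the reduced state of $\psi$, and compress the operators to it. This changes no probabilities, and the Schmidt decomposition now gives:

$$\text{if } X \text{ acts on } H_i \text{ and } X\psi=0,\text{ then } X=0.\tag{1}$$

In particular, $M_i(x|h)=0$ whenever $\operatorname{fl}(x)>n_i+1$. For a stream $e$, let

$$Y_i(e)=\lim_{t\to\infty}\ \sum_{x\text{ ends in Yes}}M_i(x|e^t).$$

The limit exists because the sum equals $\sum_{k=1}^{n_i+1}(-1)^{k-1}\sum_{\operatorname{fl}(x)\ge k}M_i(x|e^t)$, and each inner sum increases with $t$ and is bounded by $I$.

Our first lemma is the usual argument about perfectly correlated measurements (compare Cleve & Mittal 2014).

**Lemma 3.0:** There are projections $\Pi_i(w)$ such that $Y_i(e)=\Pi_i(w)$ for every stream $e$ at $w$. For $i\ne j$ and all worlds $w_1,\dots,w_k$,

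$$\Pi_i(w_1)\cdots\Pi_i(w_k)\psi=\Pi_j(w_k)\cdots\Pi_j(w_1)\psi.\tag{2}$$

The success set is $\{w:\Pi_i(w)\neq0\}$.

*Proof.* Take streams for $i$ and $j$ at $w$, with limit operators $Y_i$ and $Y_j$. The probability that $i$ converges to Yes and $j$ to ? is $\langle\psi,Y_i(I-Y_j)\psi\rangle=0$. This operator is positive semidefinite, so it annihilates $\psi$. By symmetry, $Y_i\psi=Y_iY_j\psi=Y_j\psi$. Thus $Y_i^2\psi=Y_i\psi$, and $Y_i$ is a projection by (1).

Holding $j$'s stream fixed, (1) also shows that $Y_i$ does not depend on $i$'s stream. Equation (2) follows by transferring factors from $i$ to $j$ one at a time, starting on the right. The last claim follows from (1). $\square$

**Lemma 3.1:** If $w\in[h]$, then $M_i(x|h)$ commutes with $\Pi_i(w)$.

*Proof.* Extend $h$ to a stream $e$ at $w$. For large $t$, $M_i(x|h)$ is the sum of $M_i(y|e^t)$ over the extensions $y$ of $x$. Split this sum according to the last output and pass to the limit. We obtain $M_i(x|h)=A+B$ with $0\le A\le\Pi_i(w)$ and $0\le B\le I-\Pi_i(w)$. Both summands commute with $\Pi_i(w)$. $\square$

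Next we show that $\Pi_i$ is a nested difference, with subspaces taking the place of open sets. The argument is an operator analogue of the locking sequences of Blum & Blum 1975.

Fix $i$ and drop the subscript. For non-empty $A\subseteq\Omega$, let $V_k(A)$ be the span of the ranges of all $M(x|h)$ with $A\subseteq[h]$ and $\operatorname{fl}(x)\ge k$. Then

$$H=V_0(A)\supseteq V_1(A)\supseteq\dots\supseteq V_{n+2}(A)=0,$$

and each $V_k(A)$ can only grow as $A$ shrinks. Let $O_k(A)$ be the projection onto $V_k(A)$, and define the projection

$$D(A)=\sum_{k\text{ odd}}\big(O_k(A)-O_{k+1}(A)\big)=\sum_{k=1}^{n+1}(-1)^{k-1}O_k(A).$$

**Lemma 3.2:** $D(E)=\Pi(w)$ for all sufficiently small $E\in\mathcal E(w)$.

*Proof.* Write $V_k=V_k(\{w\})$. Since $H$ is finite-dimensional, finitely many histories suffice to span all the $V_k$. So $V_k(E)=V_k$ for all $k$ once $E\in\mathcal E(w)$ is small enough. It remains to show that $D(\{w\})=\Pi(w)$.

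Let $Z=I-2\Pi(w)$. We claim that

$$(Z-(-1)^kI)\,V_k\subseteq V_{k+1}\quad\text{for all }k\ge0.$$

We use downward induction, the claim being trivial for $k\ge n+2$. The claim for $k+1$ makes $V_{k+1}$ invariant under $Z$. So we need only treat the range of an operator $M(x|h)$ with $w\in[h]$ and $\operatorname{fl}(x)=k$.

Extend $h$ to a stream $e$ at $w$, and let $x^t$ be the extension of $x$ to length $t$ with no further flips. The operators $M(x^t|e^t)$ decrease to a limit $M'$. Every other extension of $x$ has more than $k$ flips, so $M(x|h)-M'$ has range inside $V_{k+1}$. Further, $0\le M'\le\Pi(w)$ if $k$ is odd, and $0\le M'\le I-\Pi(w)$ if $k$ is even. Either way $(Z-(-1)^kI)M'=0$, which proves the claim.

Since $Z$ is self-adjoint and preserves each $V_k$, it preserves $V_k\cap V_{k+1}^\perp$. By the claim it acts there as $(-1)^k$. Hence $\Pi(w)$ projects onto the sum of these spaces over odd $k$. $\square$

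## 4 Recovering a Witness

We now turn an entangled solution into a classical one. The classical agent watches the subspaces $V_k(E)$ grow, and pays for her switches out of their dimensions.

**Theorem 4.0:** If $w^*\in\mathbf Q_d(P)$, then $w^*$ belongs to a witness for $P$ at tolerances $(T_d(n_i))_{i\in N}$.

*Proof.* Take a solution of dimension $d$ which succeeds at $w^*$, and let

$$W=\{w:\Pi_i(w^*)\le\Pi_i(w)\}.$$

By (1) and (2), $\Pi_i(w)\Pi_i(w^*)=\Pi_i(w^*)$ iff $\Pi_j(w^*)\Pi_j(w)=\Pi_j(w^*)$. So $W$ does not depend on $i$. Clearly $w^*\in W$. Also $W\subseteq P$, since $\Pi_i(w)\ne0$ on $W$.

Fix $i$, drop the subscript, and let $R=\Pi(w^*)$. Define $s(E)=\text{Yes}$ iff $R\le D(E)$. By Lemma 3.2, $s$ converges to Yes exactly on $W$. By (F1), it suffices to show that $s$ has tolerance $T_d(n)$.

Let $\tau(X)=\operatorname{tr}(RX)/\operatorname{tr}(R)$. This functional is monotone. A projection $X$ has $\tau(X)\le1$, with equality iff $R\le X$. Suppose $s$ alternates along $E_0\supseteq\dots\supseteq E_t$, starting with Yes. Then $R\le D(E_0)\le O_1(E_0)\le O_1(E_j)$ for every $j$, and so

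$$\tau(D(E_j))=1+\sum_{k=2}^{n+1}(-1)^{k-1}\tau(O_k(E_j)).$$

A switch from Yes to ? lowers this number, so some $V_k$ with $k$ even grows strictly. A switch from ? to Yes raises it, so some $V_k$ with $k\ge3$ odd grows strictly. Each $V_k$ grows strictly at most $d$ times.

If $n=2m$, there are $m$ even indices in $\{2,\dots,n+1\}$. Thus $\lceil t/2\rceil\le dm$, and $t\le2dm$. If $n=2m+1$, there are $m$ odd indices in $\{3,\dots,n+1\}$. Thus $\lfloor t/2\rfloor\le dm$, and $t\le2dm+1$. In both cases $t\le T_d(n)$. $\square$

**Corollary 4.0:** $\mathbf L(P)\subseteq\mathbf Q_d(P)\subseteq\mathbf C(P)$. If $d=1$, or if every $n_i\le1$, then $\mathbf Q_d(P)=\mathbf L(P)$.

*Proof.* The first inclusion follows from (F2). The second follows from Theorem 4.0 and (F3), because $T_d(n)=0$ iff $n=0$. Finally, $T_d(n)=n$ if $d=1$ or $n\le1$. $\square$

So the insensitivity of $\mathbf C$ to positive tolerances keeps it a necessary condition for coordination even among entangled agents.

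There are two further cases in which entanglement is useless. The first uses the familiar idea that a third party forces measurements to commute (see Kempe et al. 2011).

**Theorem 4.1:** If $|N|\ge3$, then $\mathbf Q_d(P)=\mathbf L(P)$ for every $d$.

*Proof.* Take a solution which succeeds at $w^*$, and distinct agents $a,b,c$. Apply (2) from $a$ to $b$, then to $c$, then back to $a$. The order of the factors is reversed three times, so $\Pi_a(w)\Pi_a(w')\psi=\Pi_a(w')\Pi_a(w)\psi$. By (1), the projections $\Pi_a(w)$ commute.

Choose a common unit eigenvector $\xi_a$ in the range of $\Pi_a(w^*)$, and let $R$ be the projection onto it. Let $W=\{w:\Pi_a(w)\xi_a=\xi_a\}$, so that $w^*\in W\subseteq P$. For $j\neq a$ and every $w$,

$$\Pi_j(w)R\psi=R\,\Pi_a(w)\psi=1_W(w)\,R\psi.$$

By (1), $R\psi\ne0$. Expanding $R\psi$ in a basis of the factors other than $H_j$, we find a unit vector $\xi_j\in H_j$ with $\Pi_j(w)\xi_j=1_W(w)\xi_j$ for all $w$.

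The numbers $\langle\xi_i,M_i(x|h)\xi_i\rangle$ form a protocol of dimension 1 in which every agent converges to Yes with probability $1_W(w)$. Hence $w^*\in\mathbf Q_1(P)=\mathbf L(P)$. $\square$

The second case parallels the fact that two-player pseudo-telepathy needs dimension 3 (Brassard, Méthot & Tapp 2005).

**Theorem 4.2:** $\mathbf Q_2(P)=\mathbf L(P)$.

*Proof.* By Theorem 4.1, assume $N=\{a,b\}$. Take a solution which succeeds at $w^*$. The two supports have equal dimension, which by Corollary 4.0 we may take to be 2.

Call a $\{0,1\}$-valued function $f$ on projections a *selection* if $f(0)=0$ and $f(I-R)=1-f(R)$ for all $R$. Choose a selection $f_a$ on $H_a$ with $f_a(\Pi_a(w^*))=1$. By (1) and (2), each of the equations

$$\Pi_i(w)=0,\quad \Pi_i(w)=I,\quad \Pi_i(w)=\Pi_i(w'),\quad \Pi_i(w)=I-\Pi_i(w')$$

holds for $i=a$ iff it holds for $i=b$. So there is a selection $f_b$ with $f_b(\Pi_b(w))=f_a(\Pi_a(w))$ for all $w$. Let $W$ be the set where this common value is 1. Then $w^*\in W\subseteq P$.

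Fix an agent and drop the subscript. Call a history $h_0$ *critical* if some $M(x_0|h_0)$ is not a scalar, and no shorter initial segment of $h_0$ has this property. For each critical $h_0$, fix such an operator and a unit eigenvector $\xi$ of it whose projection has $f$-value 1. Put $\mu(x|h)=\langle\xi,M(x|h)\xi\rangle$ for all $h$ extending $h_0$. If $h$ has no critical initial segment, let $\mu(x|h)$ be the scalar $M(x|h)$. The numbers $\mu$ inherit the consistency and tolerance conditions from $M$.

Consider a stream at $w$. If it has no critical initial segment, then $\Pi(w)$ is $0$ or $I$. If it has one, then by Lemma 3.1, $\Pi(w)$ is $0$, $I$, or one of the two eigenprojections of $M(x_0|h_0)$. In every case, $\mu$ converges to Yes with probability $f(\Pi(w))=1_W(w)$. Hence $w^*\in\mathbf Q_1(P)=\mathbf L(P)$. $\square$

## 5 Walks on Subspaces

It remains to treat two agents with $d\ge3$. This section supplies the geometry and makes no mention of agents.

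Let $V$ be a real inner product space of dimension $d$. Say that:

- A *context* is a set of $d$ mutually orthogonal lines.
- A *walk* is a finite sequence of subspaces, all of which are sums of lines from one context.
- A line of that context *moves* at a step if it enters or leaves the subspace. Several lines may move at once.
- A *$c$-walk* is a walk in which, for some such context, each line moves at most $c$ times.

We use one published result. Voráček & Navara 2021 prove that a $\{0,1\}$-valued function on the lines of $\mathbb R^3$ which has an odd number of 1s in every context is constant. Exchanging 0 and 1 covers the even case, so:

> **(VN)** A $\mathbb Z_2$-valued function on the lines of $\mathbb R^3$ which has the same sum on every context is constant.

Fix $m\ge1$ and a $\{0,1\}$-valued function $f$ on the subspaces of $V$. A line $u$ contained in or orthogonal to $X$ is *sensitive at $X$* if moving $u$ alone changes the value of $f$. We say $f$ *depends on* a line of a context if that line is sensitive at some sum of lines from the context.

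For $X\subseteq Y$, we identify the interval $[X,Y]$ with the lattice of subspaces of $Y\cap X^\perp$. It thereby acquires a dimension $k$, contexts and walks. Call the interval *good* if it has a $(2m+1)$-walk from $X$ to $Y$ along which $f$ changes value at least $2mk$ times.

**Lemma 5.0:** An interval of dimension 1, 2 or 3 is good if $f$ depends on every line of one of its contexts.

*Proof.* Take the interval to be $[0,V]$. It suffices to find an order of adding the lines such that each line is sensitive at some member of the resulting chain from $0$ to $V$. For we can then climb the chain, pausing to move each line $2m$ extra times where it is sensitive.

In dimension 1 or 2, every single-line move has $0$ or $V$ as an endpoint, so any order works.

Now let the context be $\{u,v,z\}$. If $u$ is sensitive at neither $0$ nor $V$, it is sensitive at one of the other lines, say $v$, and hence also at $u+v$. Any order which adds $v$ before $z$ passes through $v$ or $u+v$. So $u$ imposes just one constraint, on the order of the other two lines. Any two such constraints concern different pairs and can be met together.

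If all three lines impose constraints, then $f$ equals $f(0)$ on the three lines and $f(V)$ on the three planes. These values must differ, and then every order works. $\square$

**Lemma 5.1:** $[0,V]$ is good in each of the following cases.

(a) Some line $u$ is sensitive at $0$ or at $V$, and one of $[u,V]$, $[0,u^\perp]$ is good.

(b) $B$ is a sum of $r$ orthogonal lines, each sensitive at $B$. One of these lines is $u$, the others sum to $A$, and one of $[B,V]$, $[A,u^\perp]$ is good.

*Proof.* (a) Extend the walk in the good interval to a walk from $0$ to $V$ by one move of $u$. Then add $2m$ moves of $u$ at the end where it is sensitive.

(b) Go from $0$ to $A$ and then to $B$. Move each line of $A$ in turn $2m$ times. Then move $u$ another $2m-1$ times, arriving at $A$. So far $f$ has changed at least $2mr$ times, each line of $A$ has moved $2m+1$ times, and $u$ has moved $2m$ times. Now follow the walk in the good interval, spending the last move of $u$ before or after it as required. That walk moves only lines in $B^\perp$ and contributes at least $2m(d-r)$ changes. $\square$

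Intervals of dimension 2 need not be good even when $f$ is non-constant on them. Most of the next proof is devoted to getting around this.

**Theorem 5.0:** Let $d\ge3$ and $m\ge1$. For every non-constant $\{0,1\}$-valued function $f$ on the subspaces of $V$, there is a $(2m+1)$-walk from $0$ to $V$ along which $f$ changes value at least $2md$ times.

*Proof.* We proceed by induction on $d$. We may assume $f(0)=0$. Suppose for contradiction that $[0,V]$ is not good. All sums of values of $f$ are taken in $\mathbb Z_2$.

*Base case: $d=3$.* Let $\epsilon=f(V)$. By Lemma 5.0, every context $\{v_1,v_2,v_3\}$ has a line, say $v_3$, on which $f$ does not depend. So the values of $f$ on the eight subspaces of the context sum to 0. In other words, $v\mapsto f(v)+f(v^\perp)$ has sum $\epsilon$ on every context. By (VN), it is identically $\epsilon$.

In the context above we therefore have

$$f(v_3)=0,\qquad f(v_2)=f(v_2+v_3)=f(v_1)+\epsilon.$$

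Thus $f$ itself has sum $\epsilon$ on every context. By (VN) it is constant on lines, and the constant is $f(v_3)=0$. Hence $\epsilon=0$ and $f$ vanishes on planes too. So $f$ is constant, a contradiction.

*Inductive step: $d\ge4$.* By hypothesis and Lemma 5.0, a proper subinterval on which $f$ is non-constant is good unless it has dimension 2.

Let $S$ be the set of lines sensitive at $0$ or at $V$. For $u\in S$, the intervals $[0,u^\perp]$ and $[u,V]$ have dimension $d-1\ge3$, and by Lemma 5.1(a) neither is good. So $f$ is constant on each, and since $u$ is sensitive at an end,

$$f=0\text{ on }[0,u^\perp]\quad\text{and}\quad f=1\text{ on }[u,V]\qquad(u\in S).\tag{3}$$

In particular, no two lines of $S$ are orthogonal.

Call a context *free* if it is disjoint from $S$. A free context exists. Otherwise, take $u\in S$ and a 3-dimensional subspace $U\supseteq u$. No line of $U^\perp$ is in $S$, so every context of $U$ would contain exactly one line of $S$, contrary to (VN).

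Some sum of lines from a free context has $f$-value 1. If $S\neq\varnothing$, then $V$ is such a sum by (3). If $S=\varnothing$, then every context is free and $f$ is non-constant. Choose such a sum $B$ of least dimension $r$, over all free contexts. Write $B=A+u$, where $u$ is one of its lines and $A$ is the sum of the others.

By minimality, $f(A)=0$ and all $r$ lines are sensitive at $B$. So by Lemma 5.1(b), neither $[B,V]$ nor $[A,u^\perp]$ is good. Since $u\notin S$, we have $f(u^\perp)=f(V)$. Hence $f$ takes different values at the two ends of $[B,V]$ or of $[A,u^\perp]$. Both have dimension $d-r$, and so $d-r=2$.

Suppose $f(V)=0$, and let $v,z$ be the two remaining lines of the free context. Then $f(B+v)=f(z^\perp)=0$, and likewise $f(B+z)=0$. Both lines are sensitive at $B$, so $[B,V]$ is good by Lemma 5.0, a contradiction.

So $f(V)=1$. For lines $v$ in the 3-dimensional space $A^\perp$, put

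$$\varphi(v)=f(A+v)+f(v^\perp),$$

where $v^\perp$ is taken in $V$. We claim that $\varphi$ has sum 1 on every context $\{v_1,v_2,v_3\}$ of $A^\perp$. There are three cases.

- Some $v_j$ is in $S$. Then (3) gives $\varphi=1$ on all three lines.
- No $v_j$ is in $S$, and every $f(A+v_j)=0$. Then every $f(v_j^\perp)=1$, so again $\varphi=1$ on all three lines.
- No $v_j$ is in $S$, and $f(A+v_1)=1$, say. The $v_j$ and the lines of $A$ form a free context, so $A+v_1$ could have been chosen in place of $B$. Hence $[A,v_1^\perp]$ is not good. Its ends have values 0 and 1, so Lemma 5.0 forces $f(A+v_2)\neq f(A+v_3)$. Since every $f(v_j^\perp)=1$, the sum of $\varphi$ is 1.

By (VN), $\varphi$ is identically 1. But $\varphi(u)=f(B)+f(u^\perp)=0$, a contradiction. $\square$

The Kochen–Specker theorem says that $f$ cannot be dictated by a single line in every context. Theorem 5.0 yields much more.

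**Corollary 5.0:** If $d\ge3$, every non-constant $\{0,1\}$-valued function on the subspaces of $V$ depends on all $d$ lines of some context.

*Proof.* Take $m=d$ in Theorem 5.0. If $f$ ignored a line of the walk's context, it could change at most $(2d+1)(d-1)<2d^2$ times. $\square$

**Corollary 5.1:** If $d\ge3$, $f(0)=0$ and $f(V)=1$, then for each $n\ge0$ there is an $(n+1)$-walk starting at $0$ along which $f$ changes at least $T_d(n)+1$ times.

*Proof.* For $n=0$, use the walk $0,V$. For $n=2m>0$, use Theorem 5.0 and note that the number of changes is odd. For $n=2m+1$, append $0$ to the walk for $2m$. $\square$

## 6 Coordination Without a Witness

We can now show that Theorem 4.0 is optimal in every remaining case.

**Theorem 6.0:** Let $N=\{a,b\}$, $d\ge3$ and $n_a,n_b\ge0$. There are a finite frame with these tolerances, a proposition $P$ and a world $w^*$ such that:

1. Some solution of dimension $d$ has success set $P$. It succeeds with probability at least $1/d$ throughout $P$, and with probability 1 at $w^*$.
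2. $w^*$ belongs to a witness for $P$ at tolerances $(n_a',n_b')$ if and only if $n_a'\ge T_d(n_a)$ and $n_b'\ge T_d(n_b)$.
3. If $\max(n_a,n_b)\ge2$, then $\mathbf L(P)=\varnothing$.

*Proof.* Let $V=\mathbb R^d$. The $\{0,1\}$-valued functions on its subspaces with $f(0)=0$ and $f(V)=1$ form a compact space in the product topology. For each such $f$, Corollary 5.1 supplies a walk for $n_a$ and a walk for $n_b$. These work for every function agreeing with $f$ on their finitely many terms.

By compactness, there is a finite set $\mathcal X$ of subspaces, containing $0$ and $V$, with the following property.

> ($\ast$) For every $f:\mathcal X\to\{0,1\}$ with $f(0)=0$ and $f(V)=1$, and each $i$, some $(n_i+1)$-walk in $\mathcal X$ starting at $0$ makes $f$ change at least $T_d(n_i)+1$ times.

Let $\Gamma_i$ be the set of $(n_i+1)$-walks in $\mathcal X$ which start at $0$ and have no two consecutive terms equal. This set is finite and closed under non-empty initial segments. Every $X\in\mathcal X$ is the last term of some member.

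Let $\Omega$ consist of the pairs $w=(\gamma_a,\gamma_b)\in\Gamma_a\times\Gamma_b$ with a common last term $X(w)$. Agent $i$'s pieces of evidence are the sets

$$E_{i,\gamma}=\{(\gamma_a,\gamma_b)\in\Omega:\gamma\text{ is an initial segment of }\gamma_i\},\qquad\gamma\in\Gamma_i.$$

Then $E_{i,\gamma}\supseteq E_{i,\gamma'}$ iff $\gamma$ is an initial segment of $\gamma'$. Each $\mathcal E_i(w)$ is a chain with least member $E_{i,\gamma_i}$, so $\mathcal E_i$ is an information basis. Let $P=\{w:X(w)\ne0\}$, and choose $w^*$ with $X(w^*)=V$.

First we prove 1. Let $\psi=d^{-1/2}\sum_k|k\rangle|k\rangle\in\mathbb C^d\otimes\mathbb C^d$. On receiving $E_{i,\gamma}$, agent $i$ measures the projection onto the complexification of the last term of $\gamma$. She says Yes iff the outcome is 1.

Along any history, these subspaces are terms of a single walk, taken in order, so the projections commute. Thus $M_i(x|h)$ projects onto the sum of those lines of the walk's context whose pattern of membership is $x$. The walk starts at $0$ and each line moves at most $n_i+1$ times. Hence $M_i(x|h)=0$ if $\operatorname{fl}(x)>n_i+1$.

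On any stream at $w$, the limit operator is the projection $\Pi$ onto $X(w)$. It is real and symmetric, so $(\Pi\otimes I)\psi=(I\otimes\Pi)\psi$. The agents therefore agree almost surely, and they converge to Yes with probability $\dim X(w)/d$.

Next we prove 2. The 'if' direction is Theorem 4.0. For the other direction, take a classical solution $(s_a,s_b)$ at tolerances $(n_a',n_b')$. Agreement gives $s_a(E_{a,\gamma})=s_b(E_{b,\gamma'})$ whenever $\gamma$ and $\gamma'$ have the same last term. So there is a single $f:\mathcal X\to\{0,1\}$ such that $s_i(E_{i,\gamma})=\text{Yes}$ iff $f$ is 1 on the last term of $\gamma$. Validity gives $f(0)=0$.

If the solution succeeds at $w^*$, then $f(V)=1$. Take the walk given by ($\ast$) and delete consecutive repetitions. Along its initial segments, $s_i$ says Yes and then switches at least $T_d(n_i)$ times. Hence $n_i'\ge T_d(n_i)$.

Finally we prove 3. Suppose there is a classical solution at tolerances $(n_a,n_b)$, and take $f$ as above. Since $T_d(n)>n$ for $n\ge2$, part 2 gives $f(V)=0$. By nontriviality, $f(X)=1$ for some $X$. The walk $0,X,V,X,V,\dots$ with $n_a+2$ steps lies in $\Gamma_a$, since lines in $X$ move once and lines in $X^\perp$ move $n_a+1$ times. But $f$ changes at every step, which exceeds $a$'s tolerance. $\square$

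**Corollary 6.0:** Fix $N$, the tolerances and $d$. Then $\mathbf Q_d=\mathbf L$ on all frames with countable information bases if and only if $|N|\ge3$, or $d\le2$, or every $n_i\le1$.

*Proof.* Combine Corollary 4.0 with Theorems 4.1, 4.2 and 6.0. $\square$

## 7 Blindness Alone

Entanglement does not always reach $\mathbf C(P)$. Namachivayam gives a three-world frame with both tolerances 1 in which $\mathbf L(P)=\varnothing\neq\mathbf C(P)$, and there Corollary 4.0 gives $\mathbf Q_d(P)=\varnothing$ for all $d$. We close by identifying a class of protocols which does reach it on finite frames.

A *blind protocol* assigns to each world, and each choice of streams at that world, a joint law for the agents' output sequences. We ask only that:

- The law of $i$'s first $t$ outputs depends on nothing but her first $t$ pieces of evidence.
- Almost surely, agent $i$ makes at most $n_i+1$ flips.

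Solutions and success sets are defined as in section 3. The first condition is a single-agent form of no-signalling, and every entangled protocol satisfies it. But the correlation between the agents may now depend on the true world, so a blind protocol need not be physically realizable. The random shift used below is the standard device behind the boxes of Popescu & Rohrlich 1994; compare also the individually uninformative signals of Liu 2015.

**Theorem 7.0:** Suppose $\Omega$ is finite. The success set of every blind solution for $P$ is contained in $\mathbf C(P)$. If $\mathbf C(P)$ is non-empty, it is itself such a success set.

*Proof.* Call $\{w':\mathcal E_i(w')=\mathcal E_i(w)\}$ the *$i$-cell* of $w$. It equals $\bigcap\mathcal E_i(w)\setminus\bigcup(\mathcal E_i\setminus\mathcal E_i(w))$, so it is 2-open.

Take a blind solution with success set $W\subseteq P$. Worlds in one $i$-cell have the same streams for $i$. By blindness and agreement, $W$ is therefore a union of $i$-cells.

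If $n_i=0$, then $W$ is moreover open in $\mathcal T_i$. Indeed, if $w\in W$, then $i$ says Yes with positive probability on some history $h$ with $w\in[h]$. She never retracts, so $[h]\subseteq W$. Thus for each $i$, $W$ is a union of $(n_i+1)$-open sets. By (F3), $W\subseteq\mathbf C(P)$.

Conversely, let $K=|\Omega|$. For each $i$, partition $\mathbf C(P)$ into $(n_i+1)$-open sets $A_{i,k}$, indexed by $k\in\mathbb Z_K$ and possibly empty. If $n_i\ge1$, use the $i$-cells. If $n_i=0$, use $\mathbf C(P)$ itself. Let $k_i(w)$ be the index of the part containing $w$, or 0 if there is none.

At world $w$, draw $\theta\in\mathbb Z_K$ uniformly and give each agent $i$ the number $k=\theta+k_i(w)$. She follows a fixed classical strategy for $A_{i,k}$, supplied by (F1). Her number is uniform in every world, so the protocol is blind. Each agent converges to Yes iff $w\in\mathbf C(P)$ and $\theta=0$. Hence the protocol is a solution with success set $\mathbf C(P)$. $\square$

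## 8 Future Directions & Conclusion

We asked whether blind agents need a shared witness in order to coordinate. With finite-dimensional entanglement and countable information bases, three or more agents do. Two agents need not have one at their own tolerances. For them, entanglement of dimension $d\ge3$ is worth at most, and on some finite frames exactly, an increase from tolerance $n$ to $T_d(n)$. Namachivayam's fixed-point notion remains necessary throughout, and on finite frames it marks exactly what blindness permits.

Several questions remain. Our frames come from a compactness argument, and we have not estimated their size. Theorem 4.0 counts dimensions, so it says nothing about infinite-dimensional entanglement. Lemma 3.0 relies on exact agreement, and we do not know the corresponding trade-off when a small probability of disagreement is allowed. Lastly, we have not determined whether membership in $\bigcup_d\mathbf Q_d(P)$ is decidable on finite frames.
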